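# On Universal Learning from Quantum Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A universal learning algorithm tries many learners on the same data. Quantum data cannot be copied, and a learner that measures it destroys it. We show that this costs no additional training data, provided that hypotheses are classical strings that can be tested, and that the learners and the test are given as circuits. If each of $K$ learners uses $m$ copies of an unknown state and the test uses $v$ copies, then $m+O(v\log K)$ copies suffice to match the best learner, up to the resolution of the test and any constant loss in confidence. The general bounds previously known to us multiply $m$ by a factor that grows with $K$. We derive a universal quantum learning algorithm that, given $m$, has only an additive overhead in copies and a nearly linear running time. In contrast, if the learners are black boxes that can only be run forward, then $\Omega(Km)$ copies or exponentially many runs may be needed.

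## 1 Introduction

Building on Levin's universal search [13], Goldreich and Ron showed that one algorithm can do the work of all efficient learning algorithms.

**Theorem 1** ([10]): *A single algorithm PAC-learns, in polynomial time, every concept class that has a polynomial-time PAC-learner.*

Their algorithm emulates all programs and tests the hypotheses that these produce. Classical examples can be stored and handed to every program. Hence trying $K$ learners requires one training sample, together with a validation sample of size proportional to $\log K$. This is also the basis of model selection in statistics.

The argument fails when the data consists of copies of a quantum state. Different learners perform incompatible measurements, and the first learner to be run may leave nothing for the second. Giving each learner its own data multiplies the sample size by $K$, which for a universal algorithm is exponential in the length of the good program. Much of this loss is avoided by the threshold search of Bădescu and O'Donnell.

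**Theorem 2** ([3]): *Suppose that one of $K$ given two-outcome measurements accepts an unknown state with probability at least $3/4$. Using $O(\log^2K)$ copies of the state one can find, with probability at least $0.9$, a measurement that accepts it with probability at least $2/3$.*

Suppose that each learner uses $m$ copies and that testing a hypothesis takes $v$ copies. Applying Theorem 2 to the measurements "run the $i$-th learner and test its output" takes $O((m+v)\log^2K)$ copies. Threshold search requires $\Omega(\log K)$ copies even classically, so no improvement of Theorem 2 can remove the factor that multiplies $m$. We show that this factor can nevertheless be made exactly one.

**Theorem 3** (universal learning from quantum data – informal version): *Consider any model of learning from copies of a quantum state in which hypotheses are classical strings, and error at most $\epsilon/2$ can be distinguished from error above $\epsilon$ using $v$ copies. Fix $\delta>0$.*

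1. *Any $K$ learning circuits that use $m$ copies each can be merged into one that uses $m+O(v\log K)$ copies and $O(K)$ forward and backward runs of these circuits. If on some state one of them achieves error $\epsilon/2$ with probability $p$, then on this state the merged circuit achieves error $\epsilon$ with probability at least $p-\delta$.*
2. *There is a single algorithm that, given $m$ copies for training and $rv$ copies for validation, competes in this sense with every $m$-copy learning algorithm of length $\ell$ and time $T$ (testing included) such that $\ell+\log T$ is at most a small constant times $r$. Its running time is $O(4^\ell\, T\log^2T)$.*

The result uses no complexity assumptions. As in [10], the constant in the running time of the universal algorithm is huge. The number of copies, however, depends on $\ell$ only through an additive term that is linear in $\ell$.

Our algorithm is assembled from known parts. Rewinding a verifier is due to Marriott and Watrous [14]. Single-copy tests for the disjunction of many measurements appear in [11, 2], and Bene Watts and Bostanci [5] obtain such a test by applying the measurements in random order. These tests rely on a promise that the unwanted events have small total probability. A statistical test gives no such clean division, since hypotheses of borderline quality are accepted with intermediate probability, and testing them damages the validation data. We use a soft threshold in the style of the exponential mechanism [15], guided by the connections of differential privacy to generalization [9] and to gentle measurement [1, 3].

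The main new ingredient is Lemma 7. It shows that the validation data remains reliable through *any* number of rounds, although it becomes entangled with the training data.

We understand that recent work on shadow tomography [7], which we cite from memory and do not use, lowers $\log^2K$ to $\log K$ in Theorem 2 by tracking the disturbance of individual copies. We therefore claim no novelty for the special case $m=0$.

## 2 Formal Setting

### 2.1 Definition of the model

Circuits may use arbitrary two-qubit gates. (A finite gate set costs polylogarithmic factors in time.) Logarithms are to base 2 unless written $\ln$.

A *learner* is a unitary circuit $A$ that acts on a *training register* and on a workspace initialized to $|0\rangle$. Its *hypothesis* is the string obtained by measuring designated output qubits. Coin tosses and intermediate measurements can be deferred, so this form is general. We write $A(\sigma)$ for the random hypothesis obtained when the training register is in state $\sigma$. Typically $\sigma=\rho^{\otimes m}$ for an unknown state $\rho$.

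A *tester* receives a hypothesis $h$ and a *block*, which consists of $v$ copies of $\rho$ together with the tester's ancillas. Controlled on $h$, it applies a unitary $V_h$ to the block. It *rejects* if a designated qubit of the block is then found to be 1. Let $\tau$ be the initial state of a block, and let $L_h$ be the projector $V_h^*\,|1\rangle\langle1|\,V_h$. We define

$$\mathrm{loss}(h)\stackrel{\rm def}{=}\mathrm{tr}(L_h\tau),$$

the probability that $h$ is rejected.

A *learning model* specifies, for each size parameter $n$, the possible states $\rho$ and the error $\mathrm{err}_\rho(h)$ of each hypothesis. The model is *testable with $v$ copies* if there is a uniformly generated tester that, given $n$ and $\epsilon$, satisfies

- $\mathrm{loss}(h)\le1/3$ whenever $\mathrm{err}_\rho(h)\le\epsilon/2$, and
- $\mathrm{loss}(h)\ge2/3$ whenever $\mathrm{err}_\rho(h)>\epsilon$.

A *learning algorithm* is a classical program that is given the parameters and prints a learner. Its time is measured on a fixed universal machine, and it bounds the size of the printed circuit.

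### 2.2 Main Results

We first state a general selection theorem. It refers to a distribution $\pi$ over a countable set of learners that share a training register. We allow the total mass of $\pi$ to be less than one, in which case the remaining mass stands for doing nothing.

**Theorem 4** (selection from a single training sample): *Let $\theta_0\in[0,1]$, $\alpha\in(0,1]$ and $\delta\in(0,1/2]$, and let $r$ be a positive integer. Let $k$ be the least even integer with $k\ge\log(16/\delta)$, and let $\eta=\alpha/(12k)$. There is a procedure* Select *that receives one training register and $r$ blocks, in a state $\sigma\otimes\tau^{\otimes r}$, and works in rounds. In each round it runs one learner drawn from $\pi$ and $r$ tests, at most once forward and once backward.*

*For every $\sigma$ and $\tau$, every $\theta\ge\theta_0$, and every learner $A$ satisfying*

$$r\;\ge\;\frac{48k}{\alpha^2}\,\ln\frac{128}{\pi(A)\,\delta^2},\tag{1}$$

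*the following hold for $N=\big\lceil 16\,(1+e^{\eta r(\theta-\theta_0)})/(\pi(A)\delta^2)\big\rceil$.*

1. *With probability at least $\Pr[\mathrm{loss}(A(\sigma))\le\theta]-\delta$, the procedure outputs within $N$ rounds a hypothesis of loss at most $\theta+\alpha$.*
2. *With probability at most $\delta/2$, it outputs within $N$ rounds a hypothesis of loss greater than $\theta+\alpha$.*

The procedure does not depend on $A$ or on $\theta$. If $\pi$ is uniform over $K$ learners, then (1) asks for $r=O(\alpha^{-2}\log(1/\delta)\log(K/\delta))$ blocks. If also $\theta=\theta_0$, then $N=\lceil32K/\delta^2\rceil$. Taking $\theta=\theta_0=1/3$ and $\alpha=1/4$ gives the first part of Theorem 3. The second part is made precise as follows.

**Theorem 5** (a universal quantum learning algorithm – formal version): *There is an absolute constant $C$ such that every learning model that is testable with $v$ copies has an algorithm $\mathrm U$ with the following property. The algorithm is given $n,\epsilon,m,r$ and $\delta\in(0,1/2]$, together with $m+rv$ copies of $\rho$.*

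*Suppose that a learning algorithm of length $\ell$, using time $t$ and at most $m$ copies of $\rho$, achieves error at most $\epsilon/2$ with probability $p$. Let $t_{\rm test}$ be the time of the tester on its hypotheses, and let $T=t+r\,(t_{\rm test}+\log r)$. If*

$$r\;\ge\;C\log(1/\delta)\,\big(\ell+\log(T/\delta)\big),$$

*then with probability at least $p-2\delta$, algorithm $\mathrm U$ outputs a hypothesis of error at most $\epsilon$ within time $O(4^\ell\,\delta^{-3}\,T\log^2T)$.*

For example, fix $\delta$ and let $r=\lceil\log^2n\rceil$. Then $\mathrm U$ matches, for all large $n$, every learning algorithm for which $t$ and $t_{\rm test}$ are polynomial in $n$. It uses $(1+o(1))\,m$ copies whenever $v\log^2 n=o(m)$.

We remark that for small constant $\delta$ and $\alpha\le1/8$, the bound $r=O(\alpha^{-2}\log K)$ is optimal even for classical data. Let a block consist of $K$ independent bits, all unbiased except for one that has mean $1/2-2\alpha$. Let the $i$-th learner output $i$, and let the tester reject $i$ when the $i$-th bit is 1. By Fano's inequality, finding the biased bit requires $\Omega(\alpha^{-2}\log K)$ blocks.

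### 2.3 Overview of Proof

Suppose first that hypotheses can be checked with certainty and without using data. In each round we pick a learner at random and run it without measuring its output. If the hypothesis is correct, we rotate a flag qubit by a small angle. We then measure the flag alone. If it is raised, we read the hypothesis and stop. Otherwise, we run the learner backward.

A learner that is never correct leaves the data exactly as it was. A learner that is sometimes correct does change the data, but essentially only by shrinking the component on which it would have succeeded. On average, a round multiplies the state by $I-M$, where $M$ is a weighted sum of the operators that describe the success of the different learners.

The probability of stopping within $N$ rounds is then essentially at least the expectation of $I-(I+2NM)^{-1}$. Since inversion reverses the order of positive operators, adding a learner to $M$ can only increase this bound. Thus the good learner is not harmed by the others, whether or not they commute with it.

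The difficulty is that a real test consumes quantum data as well. There are about $K$ rounds and we can afford only about $\log K$ blocks, so the same blocks must serve in all rounds. Summing their disturbance over the rounds gives a useless bound. Instead, we let the rotation angle be a smooth function of the number of rejections, such that each block affects it only by a factor of $e^{O(\eta)}$.

For the analysis, we multiply the contribution of the $j$-th block by a complex variable $z_j$. The real process corresponds to $z_j=1$. At $z_j=0$ the block is never touched, and so its verdict on the final hypothesis is unbiased. For $|z_j|$ as large as $1/\eta$ the process is no longer physical, but we show that it still dissipates norm. Hence the bias of the block is bounded by a constant on this whole disc, for any number of rounds. By the Schwarz lemma, the bias at $z_j=1$ is $O(\eta)$.

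### 2.4 Proof of Theorems 4 and 5

Let $\kappa=\delta/4$ and $s_0=(\theta_0+\alpha/3)\,r$, and define

$$w(s)=\frac{1}{1+e^{\eta(s-s_0)}}.$$

A round of Select consists of the following steps.

1. Draw a learner from $\pi$. (If none is drawn, the round is idle.) Apply it to the training register and a fresh workspace.
2. Controlled on the hypothesis register, apply the tester to each of the $r$ blocks. Compute the number $S$ of rejections, without measuring anything.
3. With $c=\kappa\,w(S)$, rotate a fresh flag qubit to $(1-c)|0\rangle+\sqrt{c(2-c)}\,|1\rangle$, and measure it.
4. If the flag is 1, measure the hypothesis, output it and halt. In this case we say that the procedure *fires*.
5. Otherwise, undo Steps 2 and 1 and measure the workspace. If the result is not all zeros, halt with no output.

Purifying $\sigma$ and each block separately, we may assume that the initial state is a unit vector $x=|\sigma\rangle\otimes|\tau\rangle^{\otimes r}$. For a learner $A$, let $J_A$ be the isometry that appends the workspace and applies $A$. Let

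$$L^{(j)}=\sum_h|h\rangle\langle h|\otimes L_h,$$

where $L_h$ acts on the $j$-th block. These $r$ projectors commute. From now on $S=\sum_jL^{(j)}$ and $c=\kappa w(S)$ denote operators.

Suppose that a round uses $A$ and starts with the unnormalized vector $y$. Then it fires with probability

$$\langle J_Ay,\;c(2-c)\,J_Ay\rangle,\tag{2}$$

and the unnormalized vector passed to the next round is $J_A^*(1-c)J_A\,y=(I-J_A^*cJ_A)\,y$.

For the analysis, we imagine that upon firing we also measure the $r$ verdicts. We denote them by $b_1,\dots,b_r\in\{0,1\}$, and the output by $h$.

We first show that the procedure fires at least about as often as any one learner succeeds.

**Lemma 6:** *Let $A$ be a learner and $s$ a real number. Let $q$ be the probability that an ordinary run of $A$, followed by $r$ ordinary tests, yields at most $s$ rejections. Then for every $N$, the procedure fires within $N$ rounds with probability at least*

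$$q-\frac{\kappa}{2}-\frac{1}{2N\pi(A)\,\kappa\, w(s)}.$$

**Proof:** Let $M=\sum_{A'}\pi(A')\,J_{A'}^*\,c\,J_{A'}$, so that $0\le M\le\kappa I$. Let $x_i$ be the unnormalized vector that survives $i$ rounds. It depends on the learners drawn, and since the draws are independent, $\mathrm E[x_i]=(I-M)^ix$.

By (2) and the inequality $c(2-c)\ge(2-\kappa)c$, round $i+1$ fires with probability at least $(2-\kappa)\,\mathrm E\langle x_i,Mx_i\rangle$. The map $y\mapsto\langle y,My\rangle$ is convex, so this is at least $(2-\kappa)\langle x,M(I-M)^{2i}x\rangle$. For $\mu\in[0,1]$ we have

$$\sum_{i=0}^{N-1}\mu(1-\mu)^{2i}=\frac{1-(1-\mu)^{2N}}{2-\mu}\ge\frac12\Big(1-\frac1{1+2N\mu}\Big).$$

Therefore the probability of firing within $N$ rounds is at least

$$1-\frac\kappa2-\big\langle x,(I+2NM)^{-1}x\big\rangle.\tag{3}$$

Let $\Pi$ be the spectral projector of $S$ onto the eigenvalues that are at most $s$, and let $G=J_A^*\Pi J_A$. Then $0\le G\le I$ and $\langle x,Gx\rangle=q$. Since $w$ is positive and decreasing, $2NM\ge aG$, where $a=2N\pi(A)\kappa w(s)$.

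Inversion reverses the order of positive invertible operators. Also, by convexity, $1/(1+ag)\le1-g+g/(1+a)$ for $g\in[0,1]$. Hence

$$(I+2NM)^{-1}\le(I+aG)^{-1}\le I-G+\frac1a I.$$

Substituting this in (3) proves the lemma. ∎

We next show that the verdicts on the output behave almost like those of fresh tests. Fix any $N$, and let $\chi$ be the indicator of firing within $N$ rounds. An expression multiplied by $\chi$ is taken to be zero when $\chi=0$.

**Lemma 7:** *Let $B\subseteq\{1,\dots,r\}$ have size $u\ge1$, and let $\phi$ be any function of $h$ and $(b_j)_{j\notin B}$ with values in $[-1,1]$. Then*

$$\Big|\,\mathrm E\Big[\chi\cdot\phi\cdot\prod_{j\in B}\big(b_j-\mathrm{loss}(h)\big)\Big]\Big|\;\le\;4\,(\eta u)^u.$$

The bound does not depend on $N$, on the learners, or on the dimension of the data.

**Proof:** Let $R=1/(\eta u)$. We may assume that $R>1$, since otherwise there is nothing to prove. It suffices to prove the bound for each fixed sequence of draws. Discard the idle rounds, and let $J_1,J_2,\dots$ be the isometries used in the remaining ones, of which there are at most $N$.

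*A complex version of the process.* For $z=(z_j)_{j\in B}$ in the polydisc $|z_j|\le R$, define

$$S(z)=\sum_{j\notin B}L^{(j)}+\sum_{j\in B}z_jL^{(j)},\qquad c(z)=\kappa\,w(S(z)).$$

These operators act as scalars on each joint eigenspace of the $L^{(j)}$. Every eigenvalue $s$ of $S(z)$ satisfies $|\mathrm{Im}(\eta s)|\le1$. Thus $e^{\eta(s-s_0)}$ has argument in $[-1,1]$. It follows that $1+e^{\eta(s-s_0)}$ has argument in $[-1,1]$ and modulus at least 1.

Consequently $c(z)$ is holomorphic in a neighborhood of the polydisc, and each of its eigenvalues $\gamma$ satisfies $|\gamma|\le\kappa\le1/8$ and $\mathrm{Re}\,\gamma\ge|\gamma|\cos1\ge|\gamma|/2$. This gives

$$|1-\gamma|^2\le1-\frac{|\gamma|}{2}\qquad\text{and}\qquad|2-\gamma|\le2.\tag{4}$$

Note also that $c(\bar z)=c(z)^*$, so $|c(\bar z)|=|c(z)|$.

Define vectors that depend holomorphically on $z$ by

$$x_0(z)=x,\qquad y_i(z)=J_i\,x_{i-1}(z),\qquad x_i(z)=J_i^*\,(1-c(z))\,y_i(z).$$

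Since $J_i$ is an isometry, (4) implies

$$\|x_i(z)\|^2\le\|x_{i-1}(z)\|^2-\tfrac12\big\langle y_i(z),|c(z)|\,y_i(z)\big\rangle.$$

Summing over the rounds, we obtain

$$\sum_i\big\|\,|c(z)|^{1/2}\,y_i(z)\big\|^2\le2.\tag{5}$$

*The bias as a holomorphic function.* Let $X$ be the observable corresponding to $\phi\cdot\prod_{j\in B}(b_j-\mathrm{loss}(h))$. It has norm at most 1 and commutes with $c(z)$. Taking inner products to be antilinear in the first argument, define

$$F(z)=\sum_i\big\langle y_i(\bar z),\;c(z)\,(2-c(z))\,X\,y_i(z)\big\rangle.$$

This function is holomorphic in $z$. By (2), the expectation that we wish to bound is $F(1,\dots,1)$. By (4), the $i$-th term has modulus at most

$$2\,\big\||c(\bar z)|^{1/2}y_i(\bar z)\big\|\cdot\big\||c(z)|^{1/2}y_i(z)\big\|.$$

The Cauchy–Schwarz inequality and (5) now give $|F(z)|\le4$ throughout the polydisc.

*Zeros.* Suppose that $z_j=0$ for some $j\in B$. Then none of $c(z)$, $c(\bar z)$ and the isometries $J_i$ acts on the $j$-th block. So both $y_i(z)$ and $y_i(\bar z)$ are tensor products of $|\tau\rangle$, on this block, with a vector on the other registers.

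In the operator $c(z)(2-c(z))X$, the only factor that acts on the $j$-th block is

$$\sum_h|h\rangle\langle h|\otimes\big(L_h-\mathrm{loss}(h)\,I\big).$$

For every $h$ we have $\langle\tau|(L_h-\mathrm{loss}(h)I)|\tau\rangle=0$. Hence $F(z)=0$.

It follows that every monomial in the power series of $F$ is divisible by $\prod_{j\in B}z_j$. Therefore $f(\zeta)=F(\zeta,\dots,\zeta)/\zeta^u$ is holomorphic on the disc $|\zeta|\le R$. On the boundary of this disc, $|f|\le4R^{-u}$. By the maximum principle, $|F(1,\dots,1)|=|f(1)|\le4R^{-u}$. ∎

A standard moment computation turns this into a tail bound.

**Lemma 8:** *If $r\ge288k/\alpha^2$, then the probability that $\chi=1$ and $\big|\frac1r\sum_jb_j-\mathrm{loss}(h)\big|\ge\alpha/3$ is at most $\delta/4$.*

**Proof:** Let $Y_j=\chi\cdot(b_j-\mathrm{loss}(h))$, and expand $\mathrm E\big[(\sum_jY_j)^k\big]$ as a sum over $k$-tuples of indices. Consider a tuple in which exactly $u$ indices occur only once. Its term has modulus at most $4(\eta k)^u$. For $u=0$ this is trivial. Otherwise it follows from Lemma 7, with $\phi$ the product of the factors whose indices are repeated.

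The number of such tuples is at most $\binom ku r^uD(k-u)$, where $D(a)$ is the number of $a$-tuples in which no index occurs exactly once. We have $D(0)=1$ and $D(1)=0$. For $2\le a\le k$, such a tuple uses at most $g=\lfloor a/2\rfloor\le r$ distinct indices. Hence

$$D(a)\le\binom rg g^a\le(er)^g g^{a-g}\le(erg)^{a/2}\le(2rk)^{a/2}.$$

By the binomial theorem,

$$\mathrm E\Big[\Big(\frac1r\sum_jY_j\Big)^k\Big]\le4\Big(\eta k+\sqrt{2k/r}\Big)^k\le4\Big(\frac\alpha6\Big)^k.$$

Since $k$ is even, Markov's inequality bounds the probability in question by $4\cdot2^{-k}\le\delta/4$. ∎

**Proof of Theorem 4:** Let $p=\Pr[\mathrm{loss}(A(\sigma))\le\theta]$, and let $s_1=(\theta+\alpha/3)r$ and $s_2=(\theta+2\alpha/3)r$. The definition of $N$ gives

$$\frac{16}{\pi(A)\delta^2w(s_1)}\le N\le\frac{32}{\pi(A)\delta^2w(s_1)}.$$

Since $\ln512>6$, condition (1) implies that $r\ge288k/\alpha^2$.

By Hoeffding's inequality, a hypothesis of loss at most $\theta$ is rejected in more than $s_1$ out of $r$ ordinary tests with probability at most $e^{-2r\alpha^2/9}\le\delta/16$. Applying Lemma 6 with $s=s_1$, we get

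$$\Pr[\chi=1]\;\ge\;p-\frac\delta{16}-\frac\delta8-\frac\delta8\;\ge\;p-\frac\delta2.\tag{6}$$

In any one round, the probability of firing with more than $s_2$ rejections is at most $2\kappa w(s_2)$. Since $s_1\ge s_0$, we have $w(s_2)/w(s_1)\le2e^{-\eta\alpha r/3}$. So the probability that this happens within $N$ rounds is at most

$$2N\kappa\,w(s_2)\le\frac{32}{\pi(A)\delta}\,e^{-\alpha^2r/(36k)}\le\frac\delta4,$$

where the last inequality uses (1).

An output of loss greater than $\theta+\alpha$ either has more than $s_2$ rejections or belongs to the event of Lemma 8. This proves Item 2. Item 1 follows from Item 2 and (6). ∎

**Proof of Theorem 5:** Algorithm $\mathrm U$ runs Select with $\theta_0=1/3$ and $\alpha=1/4$, drawing the learner of each round as follows.

It selects a nonempty program, where each program of length $\ell'$ has probability $4^{-\ell'}$. It also selects an integer $j\ge1$ with probability $2^{-j}$. With probability $1/j^2$, it then spends up to $2^j$ steps running the program and writing down the circuit for the entire round. If this is completed and the program has printed a learner on at most $m$ copies, then the round is executed. In all other cases the round is idle. The expected cost of a round is $O(\sum_j1/j^2)=O(1)$.

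Let $A$ be the learner printed by the algorithm in the statement. A round that uses $A$ can be written down in $O(T)$ steps. Hence

$$\pi(A)=\Omega\big(4^{-\ell}/(T\log^2T)\big),$$

and (1) holds when $C$ is large enough.

Apply Theorem 4 with $\theta=1/3$. With probability at least $p-\delta$, a hypothesis of loss at most $7/12$ is output within $N=\lceil32/(\pi(A)\delta^2)\rceil$ rounds. Since $7/12<2/3$, this hypothesis has error at most $\epsilon$. By Markov's inequality, the first $N$ rounds take time $O(N/\delta)$ except with probability $\delta$. ∎

### 2.5 Extensions

Theorem 5 applies to PAC-learning from quantum examples [6], under either a fixed or an arbitrary distribution. Measuring a quantum example yields a classical one, so $v=O(1/\epsilon)$. It applies to learning pure states, where a hypothesis is a unitary circuit that prepares a state and the error is the infidelity. Here the tester inverts the circuit and measures, and again $v=O(1/\epsilon)$. It also applies to learning mixed states in Hilbert–Schmidt distance, with $v=O(1/\epsilon^2)$ by [4]. In none of these models does $v$ depend on the dimension.

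Theorem 4 also covers agnostic learning, where the best achievable loss is unknown. Let $\pi$ be uniform over $A_1,\dots,A_K$, let $\theta_0=0$, and let $r$ be the least integer satisfying (1). Assigning loss 1 to a run with no output, we get

$$\Pr[\mathrm{loss}(\mathrm{Select})\le\theta+\alpha]\;\ge\;\max_i\Pr[\mathrm{loss}(A_i(\sigma))\le\theta]-\delta\qquad\text{for all }\theta\ge0.$$

Thus one measurement approximately dominates the entire loss distribution of each learner. Integrating over $\theta$ shows that its expected loss exceeds that of the best learner by at most $\alpha+\delta$. In this setting our bound on the number of rounds is $(K/\delta)^{O(1/\alpha)}$, rather than linear in $K$.

The same bound limits the value of prior knowledge. Suppose that a learner is helped by $a$ bits of classical advice, which may depend arbitrarily on the unknown state. Applying the bound to the $2^a$ possible advice strings removes the advice. The price is $O(v\,\alpha^{-2}\log(1/\delta)\,(a+\log(1/\delta)))$ further copies, with an increase of $\alpha$ in the loss and of $\delta$ in the failure probability. In particular, learning a union of $K$ classes requires only an additive term, logarithmic in $K$, beyond the copies needed for the hardest of them.

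## 3 Discussion

**Universality versus No-Cloning:** One cannot in general obtain the outputs of two incompatible learners from one sample. Theorem 4 shows that one can still obtain an output as good as the better of the two. The procedure never estimates how well any learner performs. It reads only one hypothesis, at the very end.

**Emulation versus Rewinding:** The algorithm of [10] uses each program only by running it forward and looking at its output. On quantum data this is not enough. We show in the Appendix that any such method may require $\Omega(Km)$ copies, unless it makes exponentially many runs. The ability to run a learner backward thus accounts for the gap between $Km$ and $m$.

**Limitations:** Algorithm $\mathrm U$ is told how many copies to use, which is natural since time can be traded for examples [8]. Our results do not cover learners that query an unknown process, or those that output quantum states. They are useful only when testing takes fewer copies than learning. We do not know whether the factor $k=O(\log(1/\delta))$ in (1) can be removed, or whether the agnostic guarantee can be achieved with the same number of copies in time polynomial in $K/\alpha$.

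## A The Cost of Running Learners Only Forward

A *forward call* to a learner or to a tester hands over the input registers, which are not returned, and receives the classical output. The caller may prepare these registers in any way, but is not given the circuit.

**Proposition 9:** *For all $K,m,d\ge1$ there is a distribution over instances, each consisting of a pure state in $\mathbb C^d$, a list of $K$ learners that use $m$ copies, and a tester that uses none, such that the following hold.*

1. *One hypothesis has loss 0, and one of the learners outputs it with certainty. All other hypotheses have loss 1.*
2. *Any algorithm that has $q\ge1$ copies of the state and makes at most $Q\ge1$ forward calls outputs this hypothesis with probability at most*
$$\frac{q}{Km}+\frac{Q\,(q+4)}{d}.$$

We use the optimal cloning bound of Keyl and Werner [12]. Suppose that a channel maps $q$ copies of a Haar-random state $\psi\in\mathbb C^d$ to $q'\ge q$ registers of dimension $d$. Then the expected sum of the fidelities of these registers with $\psi$ is at most

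$$q+\frac{(q'-q)(q+1)}{q+d}.$$

**Proof:** Choose independently Haar-random states $\psi_1,\dots,\psi_K$, a uniform index $i^*\in\{1,\dots,K\}$, and a uniform $h^*\in\{1,\dots,d\}$. The unknown state is $\psi=\psi_{i^*}$. The $i$-th learner measures the projector onto $\psi_i$ on each of its $m$ registers. It outputs $h^*$ if all $m$ registers pass, and outputs 0 otherwise. The tester measures the hypothesis and accepts only $h^*$. Item 1 is immediate.

For Item 2, consider a *dummy run* of the algorithm. In it, every call to a learner is answered by 0, every call to the tester is answered by "reject", and the registers handed over are set aside. This run depends only on $\psi$. Thus it is independent of $i^*$, of $h^*$, and of the other $K-1$ states.

The registers that were set aside can be measured at the end. This couples the dummy run with the real one, up to the first call whose true answer differs from the dummy answer. Hence the real run can succeed only if one of the following events occurs in the dummy run.

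- The value $h^*$ is submitted to the tester or is output. This has probability at most $(Q+1)/d$.
- All registers pass in a call to some learner $i\ne i^*$. Since $\psi_i$ is independent of these registers, this has probability at most $Q/d$.
- All registers pass in a call to learner $i^*$.

To bound the last event, imagine measuring the projector onto $\psi$ on every register handed to any learner, and let $Z$ be the number of registers that pass. There are at most $Qm$ such registers. Padding them to exactly $\max(Qm,q)$ registers and applying the cloning bound gives $\mathrm E[Z]\le q+Qm(q+1)/d$.

At most $Z/m$ calls have all their registers pass, and $i^*$ is uniform and independent of this imagined experiment. So the last event has probability at most

$$\frac{\mathrm E[Z]}{Km}\le\frac q{Km}+\frac{Q(q+1)}{d}.$$

Adding the three bounds proves Item 2. ∎
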